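# Projection Errors and Strong Convergence of the Feasible Inexact Extragradient Method for Quasimonotone Variational Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study asks whether the extragradient method with feasible inexact projections converges strongly on every problem on which the exact method does so from all starting points. The answer is negative for every sequence of positive tolerances. We give a 4-Lipschitz pseudomonotone operator and, for each such sequence, a bounded closed convex set with the following property. For every step size in $(0,1/4)$, all exact runs converge R-linearly in norm, while some inexact run converges weakly but not strongly. We then locate the obstruction. Suppose that the operator is $L$-Lipschitz and quasimonotone on the whole space, a Minty solution exists, step sizes are below $1/L$, and the tolerances obey the usual summability rule. If, for one step size, the exact method converges strongly from a dense set of starting points, then every inexact run along which the operator stays away from zero converges strongly, whatever its step size.

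**Keywords:** variational inequality problem, inexact projection, quasimonotone mapping, strong convergence, shadowing

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),y-x\rangle\geqslant0,\quad\forall y\in C. \tag{1}$$

Its solution set is denoted by $S$. The set $S_D$ of Minty solutions consists of the points $x\in C$ with

$$\langle F(y),y-x\rangle\geqslant0,\quad\forall y\in C. \tag{2}$$

Korpelevich's extragradient method [1] for problem (1) uses two projections onto $C$ per iteration. To lower their cost, Díaz Millán et al. [2] replaced them by points of the set

$$P_C^\gamma(a,\tau)=\{l\in C:\ \langle\tau-l,w-l\rangle\leqslant\gamma\|l-a\|^2,\ \forall w\in C\}, \tag{3}$$

which can be found by the Frank-Wolfe procedure when $C$ is compact. Their analysis is finite-dimensional. Chu et al. [3] extended the method to quasimonotone operators in Hilbert space, under assumptions of the type used by Liu and Yang [4]. They obtained weak convergence in general, and strong convergence for strongly pseudomonotone operators.

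This extension raises a question that does not exist in $\mathbb R^n$. *If the exact method converges strongly from every starting point, does the inexact method also converge strongly, at least when its tolerances decrease fast enough?*

Earlier results do not decide this. Strong convergence is usually secured by a stronger monotonicity assumption [3, 5] or by anchoring the iteration, as recently in Ref. [6]. The perturbation results of Svaiter [7] and Dong et al. [8] for extragradient methods concern monotone operators and preserve weak convergence.

The closest work suggests a positive answer. For a nonexpansive mapping, strong convergence of all exact orbits passes to orbits with summable errors [9]. Alvarez and Peypouquet [10] proved such a transfer for almost-orbits of general evolution systems. However, the extragradient mapping of a quasimonotone operator need not be nonexpansive, and an inexact run need not be an almost-orbit.

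We prove two results, which to our knowledge are new.

1. No tolerance sequence is safe (Theorem 2). For every positive sequence there is a pseudomonotone problem satisfying the assumptions of Ref. [3] on which all exact runs converge R-linearly and some inexact run does not converge strongly. One problem serves for all step sizes in $(0,1/L)$, where $L=4$.
2. Such a loss requires $\liminf\|F(\xi_t)\|=0$ along the inexact run $\{\xi_t\}$ (Theorem 1 and Corollary 1). Here $F$ is Lipschitz and quasimonotone on $H$, $S_D\neq\emptyset$, and the step sizes and tolerances are those of Algorithm 1 below.

For the second result we compare two runs through a two-index array of distances, a device familiar from the work of Kobayashi [11] on accretive operators. Without monotonicity, the two runs must advance at different speeds, which we select cell by cell. A related idea for quasiconvex functions is to compare descent curves at matched levels [12].

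Section 1 contains definitions and two auxiliary lemmas. Section 2 proves the positive result, Section 3 constructs the counterexamples, and Section 4 concludes.

## 1 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection. The oscillation of a sequence is

$$\operatorname{osc}\{x_t\}=\lim_{n\to\infty}\ \sup_{s,t\geqslant n}\|x_s-x_t\|.$$

It is zero exactly when the sequence converges strongly.

**Definition 1** The mapping $F$ is quasimonotone on $H$ if $\langle F(v),u-v\rangle>0$ implies $\langle F(u),u-v\rangle\geqslant0$ for all $u,v\in H$. It is pseudomonotone on $H$ if the same conclusion follows from $\langle F(v),u-v\rangle\geqslant0$.

The first lemma makes quasimonotonicity quantitative. Its proof moves a test point along a value of $F$, as is done for qualitative purposes in Refs. [3-5].

**Lemma 1** Let $F$ be quasimonotone and $L$-Lipschitz on $H$. If $\langle F(v),u-v\rangle>0$, then

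$$\|F(u)\|\,\langle F(v),u-v\rangle\leqslant\big(\|F(v)\|+L\|u-v\|\big)\,\langle F(u),u-v\rangle. \tag{4}$$

**Proof** We may assume $F(u)\neq0$. Put $\nu=F(u)/\|F(u)\|$, $s_0=\langle\nu,u-v\rangle\geqslant0$ and $v_s=v+s\nu$. For $s>s_0$ we have $\langle F(u),u-v_s\rangle<0$, so quasimonotonicity gives $\langle F(v_s),u-v_s\rangle\leqslant0$. Let $s\downarrow s_0$. Since $\|u-v_{s_0}\|\leqslant\|u-v\|$,

$$0\geqslant\langle F(v_{s_0}),u-v_{s_0}\rangle\geqslant\langle F(v),u-v\rangle-s_0\|F(v)\|-Ls_0\|u-v\|.$$

Multiplying by $\|F(u)\|$ gives (4). ∎

**Definition 2** Let $\lambda,\kappa>0$. Sequences $\{x_t\},\{y_t\}\subset C$ form a $(\lambda,\kappa)$-trajectory with errors $e_t\geqslant0$ if $\sum e_t<\infty$ and

$$\|x_{t+1}-w\|^2\leqslant\|x_t-w\|^2+2\lambda\langle F(y_t),w-y_t\rangle-\kappa r_t^2+e_t,\quad\forall w\in C, \tag{5}$$

where $r_t=\|x_t-y_t\|+\|x_{t+1}-y_t\|$.

**Lemma 2** For every $(\lambda,\kappa)$-trajectory, every $\hat\xi\in S_D$ and every $t$,

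$$\|x_{t+1}-\hat\xi\|^2+\kappa\sum_{s\leqslant t}r_s^2\leqslant\|x_1-\hat\xi\|^2+\sum_{s\geqslant1}e_s .$$

In particular, if $S_D\neq\emptyset$, both sequences are bounded and $\sum r_t^2<\infty$.

**Proof** Take $w=\hat\xi$ in (5), use (2), and sum. ∎

## 2 Convergence Analysis

The assumptions of Ref. [3] on the problem are the following.

(A1) $S_D\neq\emptyset$.

(A2) $F$ is quasimonotone and $L$-Lipschitz on $H$.

(A3) $\xi_t\rightharpoonup\xi$ implies $\|F(\xi)\|\leqslant\liminf\|F(\xi_t)\|$.

(A4) The set $\{z\in C:F(z)=0\}\setminus S_D$ is finite.

This section does not use (A4), and it uses (A3) only in Corollary 1(b).

**Algorithm 1** (Refs. [2, 3])

Initialization: Take $\lambda\in(0,1/L)$, $\xi_1\in C$, and $\varepsilon_t\geqslant0$ with $\sum\varepsilon_t<\infty$.

Step 1: Choose $\gamma_t\in[0,1/2)$ with

$$\gamma_t\|F(\xi_t)\|^2\leqslant\varepsilon_t. \tag{6}$$

Step 2: Choose

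$$\varrho_t\in P_C^{\gamma_t}(\xi_t,\xi_t-\lambda F(\xi_t)),\qquad \xi_{t+1}\in P_C^{\gamma_t}(\xi_t,\xi_t-\lambda F(\varrho_t)), \tag{7}$$

and return to Step 1 with $t$ replaced by $t+1$.

This parameter range contains that of Ref. [3]. We omit the stopping test and call the resulting infinite sequence a *run*. A run is *exact* if $\gamma_t=\varepsilon_t=0$ for all $t$.

The next lemma is the basic estimate of Refs. [2, 3], written for an arbitrary test point.

**Lemma 3** If $F$ is $L$-Lipschitz, every run $(\xi_t,\varrho_t)$ is a $(\lambda,\kappa)$-trajectory with $\kappa=(1-\lambda L)/2$ and $e_t=80\lambda^2\varepsilon_t$.

**Proof** Test the first inclusion of (7) with $\xi_{t+1}$ and the second with $w\in C$. Adding the two inequalities and expanding gives

$$\begin{aligned}\|\xi_{t+1}-w\|^2\leqslant{}&\|\xi_t-w\|^2+2\lambda\langle F(\varrho_t),w-\varrho_t\rangle-\|\xi_t-\varrho_t\|^2-\|\xi_{t+1}-\varrho_t\|^2\\&+2\lambda\langle F(\xi_t)-F(\varrho_t),\xi_{t+1}-\varrho_t\rangle+2\gamma_t\big(\|\varrho_t-\xi_t\|^2+\|\xi_{t+1}-\xi_t\|^2\big).\end{aligned}$$

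By Lipschitz continuity, the third, fourth and fifth terms on the right add up to at most $-\kappa r_t^2$.

Testing both inclusions with $\xi_t$ gives $\|\varrho_t-\xi_t\|\leqslant2\lambda\|F(\xi_t)\|$ and $\|\xi_{t+1}-\xi_t\|\leqslant2\lambda\|F(\varrho_t)\|\leqslant6\lambda\|F(\xi_t)\|$. By (6), the last term is at most $80\lambda^2\varepsilon_t$. ∎

The main step is to show that a trajectory along which $F$ stays away from zero is shadowed by trajectories with any other step size.

**Lemma 4** Assume (A1) and (A2). Let $(x_i,y_i)$ be a $(\lambda,\kappa)$-trajectory with errors $e_i$ and $\liminf\|F(x_i)\|>0$. Let $\mu,\kappa',\eta>0$. Then there exist $N$ and $\delta>0$ such that every $(\mu,\kappa')$-trajectory $(x'_j,y'_j)$ with errors $e'_j$ and

$$\|x'_1-x_N\|^2+\sum_je'_j\leqslant\delta \tag{8}$$

satisfies $|\operatorname{osc}\{x'_j\}-\operatorname{osc}\{x_i\}|\leqslant2\eta$.

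**Proof** *Step 1: constants.* Since $r_i\to0$, there is $m>0$ with $\|F(y_i)\|\geqslant2m$ for all large $i$. By Lemma 2, one bounded set $\Omega$ contains the given trajectory and every $(\mu,\kappa')$-trajectory that satisfies (8) for some $N$ with $\delta=1$. Put

$$D=\operatorname{diam}\Omega,\quad K=\max\Big\{1,\frac{\sup_\Omega\|F\|+LD}{m}\Big\},\quad M=K\max\Big\{\frac\lambda\mu,\frac\mu\lambda\Big\},\quad\Lambda=\frac{4M}{\kappa'}.$$

By Lemma 1, for $u,v\in\Omega$ with $\|F(u)\|\geqslant m$,

$$\langle F(v),u-v\rangle>0\ \Longrightarrow\ \langle F(v),u-v\rangle\leqslant K\langle F(u),u-v\rangle. \tag{9}$$

If also $\|F(v)\|\geqslant m$, then some $p\in[1/K,K]$ satisfies

$$\langle F(u),v-u\rangle+p\,\langle F(v),u-v\rangle\leqslant0. \tag{10}$$

Indeed, take $p=1/K$ if the second inner product is positive, $p=K$ if the first is positive, and $p=1$ otherwise.

Choose $\rho\in(0,\min\{1,\eta\}]$ with $(2+\sqrt{6/\kappa'})\rho\leqslant m/L$, and put $\delta=\rho^2/2$. Choose $N$ so that $\sum_{i\geqslant N}(e_i+\Lambda r_i^2)\leqslant\rho^2/2$ and, for all $i\geqslant N$,

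$$\|F(y_i)\|\geqslant2m,\qquad r_i\leqslant\rho,\qquad\frac{\mu K}{\lambda}(2Dr_i+e_i)\leqslant\rho^2 .$$

Fix a trajectory satisfying (8). Let $\Phi(\alpha,\beta)$, for $\alpha\geqslant N$ and $\beta\geqslant1$, be the function that is bilinear on each unit cell and equals $\|x_i-x'_j\|^2$ at the integer point $(i,j)$.

*Step 2: if $\Phi(\alpha,j)\leqslant\rho^2$ for some $\alpha$, then $\|F(y'_j)\|\geqslant m$.* Let $i=\lfloor\alpha\rfloor$. One of $x_i,x_{i+1}$ lies within $\rho$ of $x'_j$, so $\|x'_j-y_i\|\leqslant2\rho$. Inequality (5) with $w=y'_j$ gives

$$2\lambda\langle F(y_i),y_i-y'_j\rangle\leqslant2Dr_i+e_i.$$

By (9), it follows that $2\mu\langle F(y'_j),y_i-y'_j\rangle\leqslant\rho^2$. Now (5) for the second trajectory, with $w=y_i$, gives

$$\kappa'(r'_j)^2\leqslant4\rho^2+\rho^2+e'_j\leqslant6\rho^2.$$

Hence $\|y'_j-y_i\|\leqslant r'_j+2\rho\leqslant m/L$, and the claim follows.

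*Step 3: derivatives in a cell.* For $v\in\{x'_j,x'_{j+1}\}$,

$$\|x_{i+1}-v\|^2-\|x_i-v\|^2=\|x_{i+1}-y'_j\|^2-\|x_i-y'_j\|^2+2\langle x_{i+1}-x_i,y'_j-v\rangle,$$

and the last term is at most $2r_ir'_j$. The same holds with the two trajectories exchanged. Thus (5) yields, in the cell $[i,i+1)\times[j,j+1)$,

$$\begin{aligned}\partial_\alpha\Phi&\leqslant2\lambda\langle F(y_i),y'_j-y_i\rangle+e_i+2r_ir'_j,\\ \partial_\beta\Phi&\leqslant2\mu\langle F(y'_j),y_i-y'_j\rangle-\kappa'(r'_j)^2+e'_j+2r_ir'_j.\end{aligned} \tag{11}$$

*Step 4: a path on which $\Phi$ stays small.* Starting at $(N,1)$, we construct a polygonal path, increasing in both coordinates, on which $\Phi\leqslant\rho^2$.

Suppose it has reached the cell $[i,i+1)\times[j,j+1)$. It has then met the line $\beta=j$, so $\|F(y'_j)\|\geqslant m$ by Step 2. Take $p$ from (10) with $u=y_i$ and $v=y'_j$, and cross the cell with velocity

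$$(\dot\alpha,\dot\beta)=(1/\lambda,\ p/\mu).$$

The slope lies in $[1/M,M]$, so $(\dot\alpha+\dot\beta)^2\leqslant4M\dot\alpha\dot\beta$. By (10) and (11),

$$\dot\Phi\leqslant\dot\alpha e_i+\dot\beta e'_j+2(\dot\alpha+\dot\beta)r_ir'_j-\kappa'\dot\beta(r'_j)^2\leqslant\dot\alpha(e_i+\Lambda r_i^2)+\dot\beta e'_j .$$

Integration from the start of the path gives

$$\Phi\leqslant\|x_N-x'_1\|^2+\sum_{i\geqslant N}(e_i+\Lambda r_i^2)+\sum_je'_j\leqslant\rho^2,$$

so the construction continues. Each crossing increases $i+j$, and the slopes lie in $[1/M,M]$. Therefore both coordinates tend to infinity.

The path meets every line $\alpha=i$ with $i\geqslant N$, so $x_i$ lies within $\rho$ of some $x'_{j(i)}$, where $j(i)\to\infty$. Likewise $x'_j$ lies within $\rho$ of some $x_{i(j)}$, where $i(j)\to\infty$. The two oscillations therefore differ by at most $2\rho\leqslant2\eta$. ∎

**Theorem 1** Assume (A1) and (A2). Suppose that some run of Algorithm 1 has $\liminf\|F(\xi_t)\|>0$ and does not converge strongly. Then for every $\mu\in(0,1/L)$ there exist a nonempty relatively open set $U\subset C$ and $\varepsilon>0$ such that no run with step size $\mu$, starting point in $U$ and $\sum\varepsilon_t\leqslant\varepsilon$ converges strongly. In particular, no exact run with step size $\mu$ from $U$ converges strongly.

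**Proof** Let $\sigma=\operatorname{osc}\{\xi_t\}>0$. Apply Lemmas 3 and 4 with $\kappa'=(1-\mu L)/2$ and $\eta=\sigma/4$. Take

$$U=\{\xi\in C:\|\xi-\xi_N\|^2<\delta/2\},\qquad\varepsilon=\delta/(160\mu^2).$$

Every run in the statement satisfies (8), so its oscillation is at least $\sigma/2$. ∎

**Corollary 1** Assume (A1) and (A2). Suppose that, for one step size in $(0,1/L)$, the exact runs from a dense subset of $C$ converge strongly.

(a) Every run of Algorithm 1 with $\liminf\|F(\xi_t)\|>0$ converges strongly to a point of $S$, whatever its step size and tolerances.

(b) If (A3) also holds, every run either converges strongly or has a weak cluster point at which $F$ vanishes. In particular, if $F$ has no zero in $C$, all runs converge strongly.

**Proof** Strong convergence in (a) follows from Theorem 1. Since $\varrho_t-\xi_t\to0$, passing to the limit in the first inclusion of (7) shows that the limit lies in $S$.

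For (b), a run that does not converge strongly has a subsequence with $F(\xi_t)\to0$, by (a). This subsequence is bounded, and by (A3) its weak cluster points are zeros of $F$ in $C$. ∎

**Remark 1** The absence of zeros does not by itself give strong convergence. Hundal [13] found a closed convex cone $\mathcal K\subset\ell^2$, a unit vector $\nu$ and a point $u_1\in\mathcal K$ such that $u_{t+1}=P_{\mathcal K}(u_t-\langle u_t,\nu\rangle\nu)$ does not converge in norm. Take

$$C=\mathcal K\times[0,\infty),\qquad F(u,s)=(\langle u,\nu\rangle\nu,1).$$

Then (A1) and (A2) hold with $L=1$. The points $x_t=y_t=(u_t,0)$ satisfy (5) with $\lambda=\kappa=1$ and $e_t=\langle u_t,\nu\rangle^2+r_t^2$. These errors are summable by firm nonexpansiveness of the two projections. By Lemma 4, for each step size in $(0,1)$ some exact run fails to converge strongly.

## 3 Counterexamples

Weak and strong convergence coincide in any finite-dimensional computation, so the examples are analytical.

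Regard $E=L^2([1/2,1];\mathbb C)$ as a real Hilbert space, with closed unit ball $B$. Define

$$(Ax)(\omega)=\mathrm i\omega\,x(\omega),\qquad(Vx)(\omega)=\int_{1/2}^\omega x(s)\,ds .$$

The operator $A$ is skew-adjoint, with $\frac12\|x\|\leqslant\|Ax\|\leqslant\|x\|$. The operator $V$ is compact and injective, with $\|V\|\leqslant\frac12$. On $H=E\times\mathbb R$ put

$$h(x,z)=\min\{2,\ |z|+\|Vx\|^2\},\qquad F(x,z)=\big(h(x,z)P_B(Ax),\,0\big). \tag{12}$$

We call $z$ the *height* of $(x,z)$. On $B\times[0,1]$, formula (12) reduces to

$$F(x,z)=\big((z+\|Vx\|^2)Ax,\,0\big).$$

The mechanism is as follows. At a fixed positive height, the method converges linearly. If the height tends to zero quickly, the steps can be square-summable, and then the first component loses only part of its norm. We shall choose $C$ so that exact projections cannot lower the height and the origin is the only feasible point of height zero.

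**Lemma 5** The mapping (12) is pseudomonotone and 4-Lipschitz on $H$. It satisfies (A3), $\|F\|\leqslant2$, and its zero set is $\{0\}\times\mathbb R$.

**Proof** The function $\min\{2,\|Vx\|^2\}$ is $\sqrt2$-Lipschitz, so $h$ is $\sqrt3$-Lipschitz. Hence $F$ is $(2+\sqrt3)$-Lipschitz.

We have $F(x,z)=q(x,z)(Ax,0)$, where $q\geqslant0$, and $q>0$ when $x\neq0$. This identifies the zeros. For $v=(x,z)$ and $u=(x',z')$,

$$\langle F(v),u-v\rangle=q(v)\langle Ax,x'\rangle,\qquad\langle F(u),u-v\rangle=q(u)\langle Ax,x'\rangle .$$

If the first quantity is nonnegative, then $\langle Ax,x'\rangle\geqslant0$, and so the second is nonnegative too.

Finally, $\|F(x,z)\|=h(x,z)\min\{1,\|Ax\|\}\leqslant2$. Since $V$ is compact, $h$ is sequentially weakly continuous, which gives (A3). ∎

**Lemma 6** Let $C$ be closed and convex, with

$$\{0\}\cup(B\times\{1\})\subset C\subset B\times[0,1]. \tag{13}$$

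Then (A1)-(A4) hold for (12) with $L=4$. Every exact run with step size $\mu\in(0,1/4)$ and starting height $z_1>0$ converges R-linearly in norm to a point of $S_D$.

**Proof** Since $\langle Ax,x\rangle=0$, we have $\{0\}\times[0,1]\subset S_D$. Together with Lemma 5, this gives (A1)-(A4), and the set in (A4) is empty.

If $(x,z)\in C$ and $z\leqslant z'\leqslant1$, then $(x,z')\in C$ by (13). Hence $P_C$ never lowers a height that lies in $[0,1]$. The last component of $F$ is zero, so an exact run $\xi_t=(x_t,z_t)$ has $z_t\geqslant z_1$ for all $t$.

Suppose $x_t\neq0$. By (13), the point $w=(-z_tAx_t/\|Ax_t\|,\,z_t)$ lies in $C$. The projection inequality for $\varrho_t$ and the bound $\operatorname{diam}C\leqslant\sqrt5$ give

$$\tfrac12\mu z_1^2\|x_t\|\leqslant\mu\langle F(\xi_t),\xi_t-w\rangle\leqslant\mu\langle F(\xi_t),\xi_t-\varrho_t\rangle+\langle\xi_t-\varrho_t,\varrho_t-w\rangle\leqslant3\|\xi_t-\varrho_t\|.$$

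The resulting bound $\|\xi_t-\varrho_t\|\geqslant\mu z_1^2\|x_t\|/6$ is trivial when $x_t=0$. Apply Lemma 3 with the test point $\hat\xi=(0,z_t)\in S_D$:

$$\|x_{t+1}\|^2\leqslant\|\xi_{t+1}-\hat\xi\|^2\leqslant\Big(1-\frac{(1-4\mu)\mu^2z_1^4}{72}\Big)\|x_t\|^2 .$$

Thus $\|x_t\|$ decreases geometrically, and $\|\xi_{t+1}-\xi_t\|\leqslant2\|x_t\|$. The run therefore converges R-linearly to a point of $\{0\}\times[0,1]$. ∎

Next we study the unprojected iteration at prescribed small heights.

**Lemma 7** There is an absolute constant $k\in(0,1)$ with the following property. Let $\lambda\in(0,1/4)$, and let $z_t\geqslant0$ satisfy $\sum z_t\leqslant1/2$. Define $x_1(\omega)=\exp(-3\mathrm i\omega/\lambda)$ and

$$(y_t,z_t)=(x_t,z_t)-\lambda F(x_t,z_t),\qquad(x_{t+1},z_t)=(x_t,z_t)-\lambda F(y_t,z_t). \tag{14}$$

Then $x_t,y_t\in B$, and there are numbers $\phi_t$ such that

(a) $\phi_t\geqslant3/\lambda$ and $\phi_t^3\geqslant k\lambda(t-1)$;

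(b) $\|Vx_t\|$ and $\|Vy_t\|$ are at most $8/\phi_t+z_t$;

(c) $\|x_t\|\geqslant k$ and $\|x_{t+1}-x_t\|\geqslant k\lambda^3/t^2$.

In particular, $x_t\rightharpoonup0$, but $\{x_t\}$ does not converge strongly.

**Proof** *Step 1: one iteration.* Put $a_t=\lambda h(x_t,z_t)$ and $c_t=\lambda h(y_t,z_t)$, so that $0\leqslant a_t,c_t\leqslant1/2$.

Suppose $|x_t|\leqslant1$ pointwise, as holds for $t=1$. Then $y_t=(1-\mathrm ia_t\omega)x_t$ and $\|y_t\|^2\leqslant5/8$. Moreover $|c_t-a_t|\leqslant\sqrt3\lambda a_t\leqslant a_t/2$, and

$$x_{t+1}=m_tx_t,\qquad m_t(\omega)=1-\mathrm ic_t\omega-a_tc_t\omega^2 .$$

We have $|m_t|^2=1-c_t\omega^2(2a_t-c_t-a_t^2c_t\omega^2)$. The expression in parentheses is at least $2a_t-\frac54c_t\geqslant0$. Hence

$$1-a_tc_t\leqslant|m_t|\leqslant1. \tag{15}$$

By induction, these facts hold for every $t$.

*Step 2: the steps are square-summable.* Put $g_t=\exp(\mathrm ic_t\omega)m_t$. Then $|g_t|\leqslant1$ and, since $a_t\leqslant2c_t$,

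$$|g_t'|=|c_t^2\omega-\mathrm ia_tc_t^2\omega^2-2a_tc_t\omega|\leqslant6c_t^2 .$$

Define

$$\phi_t=\frac3\lambda+\sum_{s<t}c_s,\qquad Q_t=\sum_{s<t}c_s^2,\qquad u_t=\prod_{s<t}g_s .$$

Then $x_t=\exp(-\mathrm i\phi_t\omega)u_t$, with $|u_t|\leqslant1$ and $|u_t'|\leqslant6Q_t$.

We show by induction that $Q_t\leqslant1$. If $Q_s\leqslant1$, integration by parts gives $|Vx_s|\leqslant(2+3Q_s)/\phi_s\leqslant5/\phi_s$ pointwise. Consequently,

$$\|Vx_s\|\leqslant4/\phi_s,\qquad c_s\leqslant\tfrac32a_s\leqslant z_s+6/\phi_s^2 . \tag{16}$$

Suppose this holds for all $s\leqslant t$. Since $\phi_1>12$ and $\phi_{s+1}-\phi_s=c_s\leqslant1/2$,

$$Q_{t+1}\leqslant\sum_{s\leqslant t}c_s\Big(z_s+\frac6{\phi_s^2}\Big)\leqslant\frac14+6\int_{12}^\infty\frac{d\phi}{(\phi-1)^2}<1 .$$

This completes the induction. Item (b) follows from (16) and

$$\|Vy_t\|\leqslant\|Vx_t\|+a_t/2\leqslant2\|Vx_t\|+z_t.$$

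*Step 3: lower bounds.* We have $a_sc_s\leqslant1/4$ and $\sum a_sc_s\leqslant2$. By (15), $|x_t|\geqslant\exp(-4)$ pointwise.

The function $f=(1-\omega)x_t$ vanishes at $\omega=1$, and $|f'|\leqslant1+(\phi_t+6)/2\leqslant\phi_t$. Therefore

$$\tfrac18\exp(-8)\leqslant\langle x_t,f\rangle=-\langle Vx_t,f'\rangle\leqslant\phi_t\|Vx_t\| .$$

Thus $c_t\geqslant\frac\lambda2\|Vx_t\|^2\geqslant k_1\lambda/\phi_t^2$ for an absolute constant $k_1>0$. It follows that $\phi_{t+1}^3\geqslant\phi_t^3+3k_1\lambda$, which gives (a).

Also $\phi_t\leqslant4t/\lambda$ and $\|x_{t+1}-x_t\|=c_t\|Ay_t\|\geqslant c_t\|x_t\|/2$. This gives (c) for a sufficiently small absolute constant $k$.

Finally, $Vx_t\to0$ by (a) and (b). Since $\{x_t\}$ is bounded and $V$ is injective, $x_t\rightharpoonup0$. By (c), the convergence is not strong. ∎

**Theorem 2** Let $F$ be the mapping (12), and let $\{\gamma_t\}$ be any sequence of positive numbers. There is a bounded closed convex set $C\subset H$ such that (A1)-(A4) hold with $L=4$ and, for every $\lambda\in(0,1/4)$:

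(a) every exact run converges R-linearly in norm to a solution;

(b) some sequence satisfying (7) with the tolerances $\gamma_t$ converges weakly to a solution but does not converge strongly.

In (b), every $\varrho_t$ is an exact projection, and $\xi_{t+1}$ lies within $\gamma_t$ of the exact projection.

**Proof** Choose a strictly decreasing positive sequence with

$$\zeta_t\leqslant\min\{2^{-t},\ k^2\gamma_t/t^4\}.$$

For $\lambda\in(0,1/4)$, put $z_t^\lambda=\lambda^6\zeta_t$, and let $x_t^\lambda,y_t^\lambda,\phi_t^\lambda$ be given by Lemma 7. Let $C$ be the closed convex hull of $B\times\{1\}$ and all the points

$$(x_t^\lambda,z_t^\lambda),\quad(y_t^\lambda,z_t^\lambda),\qquad t\geqslant1,\ \lambda\in(0,1/4).$$

The set $C$ is weakly closed, so it contains the origin. Hence (13) holds, and Lemma 6 gives (A1)-(A4).

(a) We claim that the origin is the only point of $C$ of height zero. Fix $R>0$. If $\phi_t^\lambda<R$, Lemma 7(a) gives $\lambda>3/R$ and $t<1+R^4/(3k)$. So there is $\theta_R\in(0,1]$ such that $z_t^\lambda\geqslant\theta_R$ whenever $\phi_t^\lambda<R$.

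Every point $(x,z)$ used to generate $C$ therefore satisfies

$$\|Vx\|\leqslant8/R+z/\theta_R. \tag{17}$$

Indeed, if $z\geqslant\theta_R$, this follows from $\|Vx\|\leqslant1$. Otherwise $\phi_t^\lambda\geqslant R$, and Lemma 7(b) applies.

Inequality (17) defines a closed convex set, so it holds throughout $C$. Taking $z=0$ and letting $R\to\infty$ gives $Vx=0$, which proves the claim.

An exact run from the origin is constant. Every other exact run starts at a positive height and is covered by Lemma 6.

(b) Fix $\lambda$ and drop the superscript. Put $\xi_t=(x_t,z_t)$ and $\varrho_t=(y_t,z_t)$. By (14), $\varrho_t=\xi_t-\lambda F(\xi_t)\in C$, so the first projection is exact.

The second projection has target $\tau_t=(x_{t+1},z_t)$. For every $(w,z)\in C$, Lemma 7(c) gives

$$\langle\tau_t-\xi_{t+1},(w,z)-\xi_{t+1}\rangle=(z_t-z_{t+1})(z-z_{t+1})\leqslant z_t\leqslant\gamma_t\Big(\frac{k\lambda^3}{t^2}\Big)^2\leqslant\gamma_t\|\xi_{t+1}-\xi_t\|^2 .$$

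Thus (7) holds. Since $z_{t+1}<z_t\leqslant1$, the target lies in $C$, and its distance from $\xi_{t+1}$ is $z_t-z_{t+1}\leqslant\gamma_t$.

By Lemma 7, $\xi_t\rightharpoonup0\in S$, whereas $\|\xi_t\|\geqslant k$ for all $t$. ∎

**Remark 2** Given any summable sequence $\varepsilon_t>0$ and any $\bar\gamma\in(0,1/2)$, apply Theorem 2 with $\gamma_t=\min\{\bar\gamma/2,\varepsilon_t/4\}$. Since $\|F\|\leqslant2$, the sequence in (b) is a run of the algorithm of Ref. [3] for every step size allowed there. It never triggers the stopping test of that paper, because $\xi_t\neq\varrho_t\neq\xi_{t+1}$.

The Frank-Wolfe subroutine of Ref. [3] accepts any feasible initial point, and it returns these inexact projections when it is started at them. We make no claim about a particular warm-start rule.

The same operator shows that errors can also create strong convergence.

**Example 1** Take $F$ from (12), $C=B\times[0,1]$ and $\lambda\in(0,1/4)$. By Lemma 7 with $z_t=0$, the exact run from $(x_1,0)$ does not converge strongly.

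Given $\gamma_1>0$, replace its second point by $(x_2,s)$, where $0<s\leqslant\min\{1,\sqrt{\gamma_1}\|x_2-x_1\|\}$. This choice satisfies (7), because $s(s-z)\leqslant s^2$ for $z\geqslant0$. If all later projections are exact, the run converges R-linearly by Lemma 6. So a single arbitrarily small error turns weak convergence into linear convergence.

**Remark 3** Theorem 1 needs quasimonotonicity beyond the feasible set. In the example of Theorem 2, pass to $H\times\mathbb R$, $C\times\{0\}$ and $\tilde F(\xi,s)=(F(\xi),1)$. The iterations (7) are unchanged, and (6) holds when $\gamma_t\leqslant\varepsilon_t/5$. The new mapping is Lipschitz, is pseudomonotone on the feasible set, and satisfies $\|\tilde F\|\geqslant1$. Nevertheless, strong convergence is lost.

## 4 Conclusions

For quasimonotone problems in Hilbert space, no positive tolerance sequence fixed in advance guarantees that feasible inexact projections preserve strong convergence. The loss can occur for a pseudomonotone operator on which every exact run converges R-linearly.

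For operators that are Lipschitz and quasimonotone on the whole space and admit a Minty solution, this loss occurs only along runs with $\liminf\|F(\xi_t)\|=0$. If in addition (A3) holds and $F$ has no zero in $C$, strong convergence from all starting points is independent of the step size, the tolerances and the inner solver of Algorithm 1.

Two questions remain open. One is whether the loss can occur when the Frank-Wolfe subroutine is always started at $\xi_t$. The other is whether it can occur when $\|F(\xi_t)\|$ tends to zero arbitrarily slowly.
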